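\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title[Controllability, realizability, quasianalyticity]
{Controllability, realizability, and quasianalyticity on compact time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Systems theory; time scale; null controllability; Kalman rank
condition; rapid stabilization; M\"untz theorem; Denjoy--Carleman theorem}

\begin{abstract}
We study the compact time scales on which an infinite dimensional system
$x^\Delta=Ax^\sigma+Bu$, with $B$ bounded, can be steered to rest. The
difficulty of a system is measured by a weight sequence $(a_j)$, through
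the overshoot of its rapid stabilization in continuous time or, for
self-adjoint $A\le0$, through a quantitative Kalman rank condition. We show
that null controllability of all systems of a given weight, incompleteness
of time scale exponentials with that density, and failure of
quasianalyticity are governed by a single condition: the time scale contains
an increasing sequence whose steps $\delta_j$ satisfy
$\inf_k\prod_{j\le k}a_j\delta_j>0$. On an arbitrary compact time scale the
equivalence holds up to a rescaling of the weight, and sufficiency assumes a
growth restriction on the weight. On an Ahlfors regular time scale of
dimension $d$ it is exact for every weight, and the condition becomes
$\sum a_j^{-d}<\infty$. The theorems of M\"untz and Denjoy--Carleman
correspond to the case of an interval.
\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to find out how large a time domain must be for a
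linear system to be controllable on it. In finite dimensions very little is
needed. Davis, Gravagne, Jackson, and Marks \cite{DGJM} built a systems
theory in which Kalman's rank condition decides controllability on uniform
and nonuniform time scales alike. It is enough that the control interval
contain $n+1$ points, where $n$ is the dimension of the state (for this
proviso see \cite{BaPa}). In infinite dimensions the time scale matters. The
heat equation can be steered to rest from any open set in continuous time
\cite{LR}, but in general not in finitely many implicit Euler steps
\cite{Zh}. We identify the condition that replaces the count of points.
Background on time scales can be found in \cite{BoPe}.

A \emph{weight} is a nondecreasing sequence of positive numbers
$a_j\to\infty$. We say that a time scale contains an \emph{$a$-chain} if it
has points $s_0<s_1<\cdots$ with
\begin{equation}\label{chain}
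  \inf_{k\ge1}\ \prod_{j=1}^k a_j(s_j-s_{j-1})>0.
\end{equation}
Our main result, Theorem~\ref{main}, says that this condition answers three
questions at once. The first is whether every system that can be stabilized
at each large rate $\lambda$ in continuous time, with overshoot at most
$\prod_j\max\{1,\lambda/a_j\}$, is null controllable on the time scale.
Stabilizability may be replaced here by a quantitative Kalman rank condition
for self-adjoint systems. The second is whether time scale exponentials
$e_{\lambda_j}$ with $\lambda_j\ge a_j$ must be incomplete, which is the
M\"untz problem. The third is whether a nonzero function with $k$th
derivative bounded by $a_1\cdots a_k$ can vanish to infinite order at the
final time, which is the Denjoy--Carleman problem.

On an arbitrary compact time scale, passing from one property to another
changes the weight from $a_j$ to $pa_{pj}$ for a constant $p$. Necessity of
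a chain holds for all weights. Sufficiency is proved for \emph{tame}
weights, a class that contains every weight with $a_{2j}=O(a_j)$ as well as
$\exp(j^s)$ for $s>0$. When $a_{2j}=O(a_j)$, we deduce a necessary and
sufficient condition for quasianalyticity on every compact time scale
(Theorem~\ref{moderate}). On an Ahlfors regular time scale of dimension $d$,
such as the middle thirds Cantor set, both the rescaling and the tameness
hypothesis disappear. Each property is then equivalent to
$\sum a_j^{-d}<\infty$ (Theorem~\ref{ahlfors}).

Three hypotheses are in force everywhere below.
\begin{itemize}
\item $\T$ is a compact time scale with $t_0=\min\T<t_f=\max\T$, and
  $L:=t_f-t_0$.
\item $X$ and $U$ are separable complex Hilbert spaces, and $B:U\to X$ is a
  bounded linear operator.
\item $A$ generates a $C_0$-semigroup on $X$ with
  $\|S(\tau)\|\le Ce^{\gamma\tau}$, where $\gamma\ge0$ and
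  $\gamma\mu(t)<1$ for all $t\in\T$.
\end{itemize}
The last hypothesis plays the part of regressivity, and it is automatic for
bounded semigroups. We write $\int_s^t\cdots\Delta r$ for the integral over
$[s,t)\cap\T$ against Lebesgue measure plus a mass $\mu(r)$ at each
right-scattered $r$, and $L^2(\T)$ refers to this measure. With $|\cdot|$
denoting Lebesgue measure, the exponential function is
\[
  e_z(t,s)=e^{z|\T\cap[s,t]|}\prod_{s\le r<t}(1+\mu(r)z),\qquad s\le t.
\]

Sections 2, 3, and 4 treat the three questions in turn and form a cycle of
implications, from which Section 5 draws the equivalences. Among earlier
results, approximate controllability of a heat equation on time scales is
studied in \cite{Bo24}, and controls with a small terminal error for
discretized parabolic equations are studied in \cite{LW,Zh}. Our passage from
stabilization to null controllability is a time iteration of
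Lebeau--Robbiano type \cite{LR,Ma}, in the form used by Coron and Nguyen
\cite{CN}. Logarithmic refinements of this iteration on an interval appear
in \cite{DM}, and stabilizability at every rate is characterized in
\cite{LWXY}. On an interval, the links between scalar controls, M\"untz
approximation, and quasianalyticity are classical \cite{BE,FR,LK}. Those
arguments rely on translations, which a general time scale does not have.
We use two substitutes. The first is a random clock that turns continuous
trajectories into trajectories on $\T$; for constant graininess it goes back
to the exponential formulas of semigroup theory \cite{Ch,Li}. The second is
a log-concavity property of truncated iterated integrals. It refines the real
variable approach to the Denjoy--Carleman theorem \cite{Co} so that it
produces the points of a chain.

\section{Controllability}

We first fix the notation for weights. For a weight $a$ and an integer
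$p\ge1$, put
\[
  \omega_a(\lambda):=\sum_{j\ge1}\log^+\frac{\lambda}{a_j},\qquad
  a^{(p)}_j:=p\,a_{pj}.
\]
Then $\omega_a(\lambda)/\log\lambda\to\infty$ as $\lambda\to\infty$, and
$(a^{(p)})^{(q)}=a^{(pq)}$. If $a\le b$ termwise, then $\omega_b\le\omega_a$.
Grouping the terms of $a$ in runs of length $p$ gives
\begin{equation}\label{rescale}
  p\,\omega_{a^{(p)}}(\lambda)\le\omega_a(\lambda/p).
\end{equation}

\begin{definition}
An \emph{$a$-chain} is an increasing sequence $(s_j)_{j\ge0}$ in $\T$
satisfying \eqref{chain}. Its \emph{steps} are $\delta_j:=s_j-s_{j-1}$. The
weight $a$ is \emph{tame} if the numbers $W_k:=k+\omega_a(a_k)$ satisfy
\[
  D(a):=\limsup_{k\to\infty}W_{2k}/W_k<\infty.
\]
\end{definition}

Note that $D(ca)=D(a)$ for $c>0$. If $a_{2j}\le Ha_j$ for all $j$, then
$a_k/a_j\le H(k/j)^{\log_2H}$ for $j\le k$. Hence $k\le W_k=O(k)$, and $a$ is
tame. For $a_j=\exp(j^s)$ we have $W_k\sim sk^{s+1}/(s+1)$, so this weight is
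tame as well.

\subsection{General Semigroup Case}
Our state equation is
\begin{equation}\label{system}
  x^\Delta(t)=Ax^\sigma(t)+Bu(t),\qquad x(t_0)=x_0.
\end{equation}
The implicit form is needed because $I+\mu A$ is unbounded when $A$ is. In
finite dimensions, the reflection $t\mapsto-t$ turns \eqref{system} into the
equation of \cite{DGJM} for the pair $(-A,-B)$.

Attach to the right-scattered points $r$ independent exponential random
variables $\xi_r$ of mean one. For $s\le t$ in $\T$, define the \emph{random
clock} and the transition operator by
\[
  \zeta(s,t):=|\T\cap[s,t]|+\sum_{s\le r<t}\mu(r)\xi_r,\qquad
  \Phi(t,s)x:=\E\,S(\zeta(s,t))x.
\]
Since $\E e^{\gamma\zeta(t_0,t_f)}=e^{\gamma|\T|}\prod_r(1-\gamma\mu(r))^{-1}$
is finite, $\Phi$ is uniformly bounded and strongly continuous. Independence
gives $\Phi(t,r)\Phi(r,s)=\Phi(t,s)$. Moreover,
$\Phi(\sigma(t),t)=(I-\mu(t)A)^{-1}$ and
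\begin{equation}\label{laplace}
  \E e^{-\lambda\zeta(s,t)}=1/e_\lambda(t,s),\qquad\lambda\ge0.
\end{equation}

\begin{definition}
For $u\in L^2(\T;U)$, the \emph{solution} of \eqref{system} is the continuous
function
\begin{equation}\label{voc}
  x(t)=\Phi(t,t_0)x_0+\int_{t_0}^t\Phi(t,r)Bu(r)\,\Delta r.
\end{equation}
The system is \emph{null controllable on $\T$} if for each $x_0\in X$ some
such $u$ gives $x(t_f)=0$.
\end{definition}

The following lemma carries trajectories from continuous time to $\T$
without increasing the cost.

\begin{lemma}\label{transfer}
Let $s<t$ in $\T$, let $v\in L^2(0,\infty;U)$, and let $y$ be the mild
solution of $y'=Ay+Bv$, $y(0)=x(s)$. On $[s,t)\cap\T$, use the input
$u(r):=\E\,v(\zeta(s,\sigma(r)))$. Then
\[
  \int_s^t\|u(r)\|^2\,\Delta r\le\|v\|_{L^2}^2,\qquad
  x(t)=\E\,y(\zeta(s,t)).
\]
\end{lemma}

\begin{proof}
Let $\zeta'$ be an independent copy of the clock. We claim that for every
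Borel function $F\ge0$,
\begin{equation}\label{occupation}
  \E\int_0^{\zeta(s,t)}F\big(\tau,\zeta(s,t)-\tau\big)\,d\tau
  =\int_s^t\E\,F\big(\zeta(s,\sigma(r)),\zeta'(r,t)\big)\,\Delta r.
\end{equation}
Almost surely, $r\mapsto\zeta(s,r)$ is continuous and strictly increasing.
Its range is $[0,\zeta(s,t)]$ with the open intervals
$(\zeta(s,r),\zeta(s,\sigma(r)))$ removed. The image of $\T\cap[s,r]$
therefore has measure $|\T\cap[s,r]|$, so the map carries Lebesgue measure to
Lebesgue measure on its range. Since $\zeta(s,r)$ and $\zeta(r,t)$ are
independent, the range contributes the Lebesgue part of the right side of
\eqref{occupation}.

A removed interval has length $\eta=\mu\xi_r$, where $\mu=\mu(r)$. If $\eta'$
is an independent copy of $\eta$ and $G\ge0$, then
\[
  \E\int_0^\eta G(\tau,\eta-\tau)\,d\tau
  =\frac1\mu\int_0^\infty\!\!\int_0^\infty G(\tau,\tau')
     e^{-(\tau+\tau')/\mu}\,d\tau\,d\tau'
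  =\mu\,\E\,G(\eta,\eta').
\]
Condition on the other exponential variables, and take
$G(\tau,\tau')=F(\zeta(s,r)+\tau,\tau'+\zeta(\sigma(r),t))$. The interval
then contributes the atom at $r$, and \eqref{occupation} follows.

The choice $F(\tau,\tau')=\|v(\tau)\|^2$ and Jensen's inequality show that
$u$ is defined almost everywhere and obeys the stated bound. Formula
\eqref{occupation} extends to vector valued $F$ with integrable norm. For
$F(\tau,\tau')=S(\tau')Bv(\tau)$ it gives
\[
  \E\,y(\zeta(s,t))=\Phi(t,s)x(s)+\int_s^t\Phi(t,r)Bu(r)\,\Delta r=x(t).
  \qedhere
\]
\end{proof}

Formula \eqref{occupation} also justifies \eqref{voc}. For
$\varphi\in D(A^*)$, take
$F(\tau,\tau')=\langle S(\tau)x,A^*\varphi\rangle$ to obtain
\[
  \langle\Phi(t,s)x-x,\varphi\rangle
  =\int_s^t\langle\Phi(\sigma(r),s)x,A^*\varphi\rangle\,\Delta r.
\]
By Fubini's theorem, \eqref{voc} then satisfies the integrated weak form of
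\eqref{system}.

In finite dimensions, the Kalman rank condition is equivalent to
stabilizability at every rate \cite{Wo}. The latter property makes sense for
any semigroup, and we measure it as follows.

\begin{definition}\label{overshoot}
The pair $(A,B)$ is \emph{stabilizable with weight $a$} if, for all
sufficiently large $\lambda$ and all $y_0\in X$, there is
$v\in L^2(0,\infty;U)$ such that the mild solution of $y'=Ay+Bv$, $y(0)=y_0$
satisfies
\[
  \|v\|_{L^2}\le e^{\omega_a(\lambda)}\|y_0\|,\qquad
  \|y(\tau)\|\le e^{\omega_a(\lambda)-\lambda\tau}\|y_0\|,\quad\tau\ge0.
\]
\end{definition}

\begin{theorem}[Controllability Chain Condition]\label{sufficient}
Let $a$ be tame, and let $p>30D(a)^2$ be an integer. If $\T$ contains an
$a$-chain, then every pair $(A,B)$ that is stabilizable with weight $a^{(p)}$
is null controllable on $\T$.
\end{theorem}

\begin{proof}
Choose $C>D(a)\ge1$ with $p\ge30C^2$, and put $c:=1/(10C)$. Let $(s_j)$ be an
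$a$-chain, so that $\sum_{j\le k}\log(a_j\delta_j)\ge-K$ for some $K\ge0$ and
all $k$. We have $\omega_a(a_k)=\sum_{i<k}i\log(a_{i+1}/a_i)$, and each $i<k$
satisfies $j\le i<2j$ for at least $i/2$ indices $j\le k$. Thus
$\sum_{j\le k}\log(a_{2j}/a_j)\ge\omega_a(a_k)/2$, and
\begin{equation}\label{surplus}
  \sum_{j\le k}\log(e\,a_{2j}\delta_j)\ge\tfrac12W_k-K.
\end{equation}

For large $i$, let $n_i$ be the largest $n$ with $W_n\le2^i$, and put
$\Lambda_i:=e\,a_{2n_i}$. Since $\log a_k=o(W_k)$, there is $i_0$ such that
for $i\ge i_0$,
\begin{equation}\label{sizes}
  2^i<W_{2n_i}\le CW_{n_i}\le C2^i,\qquad
  \log(1+\Lambda_iL)\le c2^i,\qquad K<c2^i.
\end{equation}

We cut the chain into blocks. Put $k_{i_0}:=0$, and let $k_{i+1}$ be the
least $k>k_i$ for which
\[
  \sum_{k_i<j\le k}\log(1+\Lambda_i\delta_j)\ge c2^i.
\]
By \eqref{sizes}, the sum over a completed block is at most $2c2^i$. We claim
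that $k_{i+1}$ exists and that $k_{i+1}\le n_i$. Suppose that $i$ is the
first index for which this fails. Then $k_i\le n_i$, and the sum over
$k_i<j\le n_i$ is less than $c2^i$. An index $j\le n_i$ in the $l$th block
satisfies $j\le n_l$, so $e\,a_{2j}\le\Lambda_l$. Therefore \eqref{surplus}
yields
\[
  5c2^i-K\le\tfrac12W_{n_i}-K\le c2^i+\sum_{i_0\le l<i}2c2^l\le3c2^i.
\]
This contradicts $K<c2^i$, and the claim is proved.

Let $r_i:=s_{k_i}$. From $e_\lambda(t,s)\ge1+\lambda(t-s)$, \eqref{rescale},
and \eqref{sizes}, we obtain
\[
  e_{\Lambda_i}(r_{i+1},r_i)\ge e^{c2^i},\qquad
  \omega_{a^{(p)}}(\Lambda_i)\le\frac{\omega_a(a_{2n_i})}{p}\le\frac{c2^i}{3}.
\]
Set $u=0$ until the first $r_i$ for which $\Lambda_i$ is large enough for
Definition~\ref{overshoot}. From then on, apply that definition with
$\lambda=\Lambda_i$ and $y_0=x(r_i)$, and use Lemma~\ref{transfer} to define
$u$ on $[r_i,r_{i+1})$. By \eqref{laplace},
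\[
  \|x(r_{i+1})\|\le e^{-2c2^i/3}\|x(r_i)\|,\qquad
  \|u\|_{L^2[r_i,r_{i+1})}\le e^{c2^i/3}\|x(r_i)\|.
\]
Multiplying the first inequalities gives $\|x(r_i)\|=O(e^{-2c2^i/3})$. Hence
the norms of the pieces of $u$ are summable. Put $u=0$ from
$r_\infty:=\lim r_i\in\T$ onward. Then $u\in L^2(\T;U)$, continuity gives
$x(r_\infty)=0$, and so $x(t_f)=0$.
\end{proof}

\subsection{Self-Adjoint Case}
Let $A\le0$ be self-adjoint, and let $P_\lambda$ be the spectral projection
of $-A$ for $[0,\lambda]$. The next definition bounds the length and the
least singular value of the controllability matrix of each truncated system.

\begin{definition}
Such a pair $(A,B)$ satisfies the \emph{Kalman rank condition with weight
$a$} if, for all sufficiently large $\lambda$, there is an integer
$0\le n\le\omega_a(\lambda)$ with
\begin{equation}\label{kalman}
  \|\psi\|^2\le e^{2\omega_a(\lambda)}\sum_{j=0}^n\lambda^{-2j}
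  \|B^*A^j\psi\|^2,\qquad\psi\in P_\lambda X.
\end{equation}
\end{definition}

The control in the following proof is the explicit one known from finite
dimensions; see \cite[Chapter 1]{Cor}.

\begin{theorem}[Kalman Rank Condition]\label{rank}
If $A\le0$ is self-adjoint and $(A,B)$ satisfies the Kalman rank condition
with weight $a^{(4)}$, then $(A,B)$ is stabilizable with weight $a$.
\end{theorem}

\begin{proof}
Fix a large $\lambda$, and write $\omega=\omega_{a^{(4)}}(\lambda)$ and
$P=P_\lambda$. By duality, \eqref{kalman} provides operators $R_j:PX\to U$
with $\|R_j\|\le e^\omega$ and
\[
  \sum_{j=0}^n\lambda^{-j}A^jPBR_j=I\quad\text{on }PX.
\]
Let $\theta$ be the convolution of $n+1$ copies of
$\lambda\mathbf 1_{[0,1/\lambda]}$. It has integral one and is supported in
$[0,\varepsilon]$, where $\varepsilon=(n+1)/\lambda$. It also satisfies
$\|\theta^{(j)}\|_{L^\infty(\mathbb R)}\le\lambda(2\lambda)^j$ for $j\le n$.
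Define
\[
  v(\tau):=-\sum_{j=0}^n\lambda^{-j}\frac{d^j}{d\tau^j}
  \big[\theta(\tau)R_je^{\tau A}Py_0\big].
\]
Since $\|AP\|\le\lambda$, Leibniz's rule gives
$\|v\|_\infty\le2\lambda3^ne^\omega\|y_0\|$. Integrating by parts,
\[
  P\int_0^\varepsilon e^{(\varepsilon-\tau)A}Bv(\tau)\,d\tau
  =-\int_0^\varepsilon\theta(\tau)e^{(\varepsilon-\tau)A}e^{\tau A}Py_0\,d\tau
  =-e^{\varepsilon A}Py_0.
\]
Thus $Py(\varepsilon)=0$, and $y$ decays at rate $\lambda$ after time
$\varepsilon$. Consequently,
\begin{gather*}
  e^{\lambda\tau}\|y(\tau)\|
   \le e^{n+1}\big(1+2\|B\|(n+1)3^ne^\omega\big)\|y_0\|,\\
  \|v\|_{L^2}\le2\sqrt{\lambda(n+1)}\,3^ne^\omega\|y_0\|.
\end{gather*}
We have $n\le\omega$ and $\log\lambda=o(\omega)$. For large $\lambda$, both
right sides are therefore at most $e^{4\omega}\|y_0\|$. Finally,
$4\omega\le\omega_a(\lambda)$ by \eqref{rescale}.
\end{proof}

\section{Realizability}

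Consider \eqref{system} with one input, one output, and
$A=-\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. By \eqref{laplace}, its
weighting pattern at the final time is a linear combination of the functions
\[
  s\mapsto\frac1{e_{\lambda_j}(t_f,s)}
  =\frac{e_{\lambda_j}(s,t_0)}{e_{\lambda_j}(t_f,t_0)}.
\]
We ask whether every pattern in $L^2(\T)$ can be approximately realized with
poles taken from a prescribed sequence.

\begin{definition}
A sequence $0<\lambda_1<\lambda_2<\cdots$ is \emph{complete on $\T$} if the
functions $e_{\lambda_j}(\cdot,t_0)$ span a dense subspace of $L^2(\T)$.
\end{definition}

For $u\in L^2(\T)$, define the entire function
\[
  \widehat u(z):=\int_{t_0}^{t_f}u(s)e_z(s,t_0)\,\Delta s.
\]
A sequence is incomplete exactly when $\widehat u$ vanishes on it for some
$u\ne0$. We need three properties of this transform. The first is a
uniqueness theorem of Lerch type; compare \cite{Ka}.

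\begin{lemma}\label{division}
Let $u\in L^2(\T)$.
\begin{enumerate}
\item[(i)] If $\widehat u\equiv0$, then $u=0$.
\item[(ii)] If $\widehat u(0)=0$ and $w(t):=\int_t^{t_f}u(s)\,\Delta s$, then
  $w^\sigma$ has transform $\widehat u(z)/z$.
\item[(iii)] If $\lambda>0$ and $\widehat u(\lambda)=0$, then
  $\widehat u(z)/(1-z/\lambda)$ is the transform of a function of norm at
  most $\|u\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), fix $t\in\T$ and let $Q(z):=\int_t^{t_f}u(s)e_z(s,t)\,\Delta s$. For
$\operatorname{Re}z\ge0$, the hypothesis gives
\[
  Q(z)=-\int_{t_0}^t\frac{u(s)}{e_z(t,s)}\,\Delta s.
\]
So $Q$ is bounded there and tends to zero as $z\to+\infty$. For
$\operatorname{Re}z\le0$, we have
$|e_z(s,t)|\le\prod_r(1+\mu(r)|z|)=e^{o(|z|)}$. By the Phragm\'en--Lindel\"of
principle, $Q$ is bounded in the left half-plane too. Hence $Q\equiv0$. Thus
$\int_t^{t_f}u\,\Delta s=Q(0)=0$ for every $t$, and $u=0$.

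If $w$ is an indefinite integral with $w(t_0)=w(t_f)=0$, integration by parts
gives
\begin{equation}\label{parts}
  \widehat{w^\Delta}(z)=-z\,\widehat{w^\sigma}(z).
\end{equation}
This proves (ii). For (iii), solve $w^\Delta=\lambda(u-w^\sigma)$,
$w(t_0)=0$. Then $w(t_f)=\lambda\widehat u(\lambda)/e_\lambda(t_f,t_0)=0$, so
\eqref{parts} shows that $w^\sigma$ has the required transform. Integrating
$(|w|^2)^\Delta=2\operatorname{Re}(w^\Delta\overline{w^\sigma})
-\mu|w^\Delta|^2$ gives
$\operatorname{Re}\langle u-w^\sigma,w^\sigma\rangle\ge0$. Therefore
$\|w^\sigma\|\le\|u\|$.
\end{proof}

\begin{theorem}[Incompleteness of Exponentials]\label{incomplete}
Suppose that every pair $(A,B)$ with $A\le0$ self-adjoint that satisfies the
Kalman rank condition with weight $a$ is null controllable on $\T$. Then no
strictly increasing sequence with $\lambda_j\ge a^{(11)}_j$ for all $j$ is
complete on $\T$.
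\end{theorem}

\begin{proof}
Let $b:=a^{(11)}$. For each integer $l$, if $q\ge1$ terms of $b$ lie in
$[2^{l+1},2^{l+2})$, replace them by the group of numbers $2^l(1+i/(2q))$,
$i=1,\dots,q$. This produces a strictly increasing sequence with
$b_j/4\le\beta_j\le b_j$. Put $\beta_0:=0$, and consider
\[
  X=\ell^2(\mathbb N_0),\qquad U=\mathbb C,\qquad
  A=-\operatorname{diag}(\beta_j),\qquad B=\big(1/(j+1)\big)_{j\ge0}.
\]

We verify \eqref{kalman}. Given $\lambda$, let $\beta_1,\dots,\beta_n$ be the
members of the groups with $2^l<\lambda$. Every $\psi\in P_\lambda X$ is
supported on $\{0,\dots,n\}$. For $1\le j\le n$ we have
$\beta_j\le3\lambda/2$ and $b_j\le4\lambda$. Hence
\begin{equation}\label{count}
  n\le\omega_b(11\lambda),\qquad
  \prod_{j=1}^n\Big(1+\frac\lambda{\beta_j}\Big)
  \le\prod_{j=1}^n\frac{10\lambda}{b_j}\le e^{\omega_b(11\lambda)}.
\end{equation}
The Lagrange polynomials for the nodes $\beta_0,\dots,\beta_n$ are
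\[
  \ell_0(z)=\prod_{j=1}^n\Big(1-\frac z{\beta_j}\Big),\qquad
  \ell_m(z)=\frac z{\beta_m}\prod_{\substack{1\le j\le n\\ j\ne m}}
  \frac{1-z/\beta_j}{1-\beta_m/\beta_j},\quad1\le m\le n.
\]
If $\beta_j$ and $\beta_m$ belong to different groups, then
$|1-\beta_m/\beta_j|\ge1/4$. If $\beta_m$ is the $i$th member of a group of
size $q$, the product of $|1-\beta_m/\beta_j|$ over the other members is at
least
\[
  \frac{(i-1)!\,(q-i)!}{(3q)^{q-1}}\ge\frac{(q-1)!}{(6q)^{q-1}}\ge(6e)^{-q}.
\]
So the coefficients of each $\ell_m$, as a polynomial in $z/\lambda$, have
absolute sum at most $(6e)^ne^{\omega_b(11\lambda)}$. Since
$\psi_m=(m+1)B^*\ell_m(-A)\psi$, it follows that
\[
  \|\psi\|\le(n+1)^2(6e)^ne^{\omega_b(11\lambda)}
  \max_{j\le n}\lambda^{-j}|B^*A^j\psi|.
\]
By \eqref{count}, the factor before the maximum is at most
$e^{6\omega_b(11\lambda)}$. By \eqref{rescale},
$11\omega_b(11\lambda)\le\omega_a(\lambda)$. Thus the Kalman rank condition
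holds with weight $a$.

By hypothesis, some $u$ steers $x_0=(-1,0,0,\dots)$ to zero. Written in
coordinates, \eqref{voc} says that $\widehat u(0)=1$ and
$\widehat u(\beta_j)=0$ for $j\ge1$. It remains to move these zeros to the
right. Since $\lambda_j\ge\beta_j$, the expression
\[
  \frac{1-z/\lambda_j}{1-z/\beta_j}
  =\frac{\beta_j}{\lambda_j}
   +\Big(1-\frac{\beta_j}{\lambda_j}\Big)\frac1{1-z/\beta_j}
\]
is a convex combination. Repeated use of Lemma~\ref{division}(iii) therefore
gives functions $u_N$ with $\|u_N\|\le\|u\|$ and
\[
  \widehat{u_N}(z)=\widehat u(z)\prod_{j=1}^N\frac{1-z/\lambda_j}{1-z/\beta_j}.
\]
The transform of a weak limit point of $(u_N)$ equals one at the origin and
vanishes at every $\lambda_j$.
\end{proof}

\section{Quasianalyticity}

For a continuous function $g$ on $\T$, write
$(Jg)(t):=\int_t^{t_f}g^\sigma(s)\,\Delta s$.

\begin{definition}
A function $f$ on $\T$ is \emph{flat} if there are continuous functions
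$f_0=f,f_1,f_2,\dots$ with $f_k=-Jf_{k+1}$ for all $k$. Given positive
numbers $M_k$, the class $C\{M_k\}$ is \emph{quasianalytic on $\T$} if
$f\equiv0$ whenever $f$ is flat and $|f_k|\le CH^kM_k$ for some $C,H$ and all
$k\ge0$.
\end{definition}

The relation $f_k=-Jf_{k+1}$ says that $f_{k+1}$ is the nabla derivative of
$f_k$ and that $f_k(t_f)=0$. Reflecting $\T$ gives the corresponding
statements for delta derivatives that vanish at the initial point.

\subsection{Construction of Flat Functions}

\begin{theorem}\label{flat}
If $0<\lambda_1<\lambda_2<\cdots$ is incomplete on $\T$, then there is a flat
$f\not\equiv0$ with $|f_k|\le2^k\lambda_1\cdots\lambda_k$ for all $k\ge0$.
\end{theorem}

\begin{proof}
Choose $u\ne0$ with $\widehat u(\lambda_j)=0$ for all $j$. By
Lemma~\ref{division}(i) and (ii), we may divide by a power of $z$ and assume
that $\widehat u(0)\ne0$. Normalize $u$ so that $\|u\|=L^{-1/2}$. Because
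\[
  \frac z{1-z/\lambda}=\lambda\Big(\frac1{1-z/\lambda}-1\Big),
\]
Lemma~\ref{division}(iii) gives, for $0\le k\le N$, functions $u_{k,N}$ with
\[
  \widehat{u_{k,N}}(z)=\frac{z^k\widehat u(z)}{\prod_{j=1}^N(1-z/\lambda_j)},
  \qquad\|u_{k,N}\|\le2^k\lambda_1\cdots\lambda_kL^{-1/2}.
\]
For $k<N$, parts (i) and (ii) of the lemma show that
$u_{k,N}(s)=\int_{\sigma(s)}^{t_f}u_{k+1,N}\,\Delta r$ almost everywhere.

Along a diagonal subsequence, $u_{k,N}$ converges weakly to some $u_k$ for
every $k$. The last identity and the norm bounds pass to the limit. Put
$f_k(t):=(-1)^k\int_t^{t_f}u_k\,\Delta s$. Then $f_k=-Jf_{k+1}$, and the
Cauchy--Schwarz inequality gives the required bounds. Finally,
$f_0(t_0)=\widehat u(0)\ne0$.
\end{proof}

\subsection{Construction of Chains}
To build a chain from a flat function, we would like to pass from a point $s$
to a point $t>s$ at which $(t-s)|f_{k+1}(t)|$ is at least a fixed multiple of
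$|f_k(s)|$. There is no mean value theorem of this kind, since $1/(t-s)$ is
not integrable. There is one for log-concave functions, however, and we will
apply it to majorants of the $f_k$.

\begin{definition}
A continuous nonincreasing function $g:\T\to[0,\infty)$ is \emph{log-concave}
if there is a nondecreasing function $h\ge0$ on $\{g>0\}$ such that
\[
  g(s)-g(t)=\int_s^t(hg)^\sigma(r)\,\Delta r
  \qquad\text{whenever }s<t\text{ and }g(t)>0.
\]
\end{definition}

\begin{lemma}\label{logconcave}
Let $g$ be log-concave, let $F:=Jg$, and let $M>0$.
\begin{enumerate}
\item[(i)] The quotient $g/F$ is nondecreasing on $\{F>0\}$, and
  $\min\{M,F\}$ is log-concave.
\item[(ii)] If $F(s)>0$, there is $t>s$ in $\T$ with $F(s)\le6(t-s)g(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $F(t)>0$, so that $g(t)>0$. For every $t'>t$ with $g(t')>0$, we
have $g(t)\ge h(t)\int_t^{t'}g^\sigma\,\Delta r$. These intervals $[t,t')$
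exhaust the part of $[t,t_f)$ on which $g^\sigma>0$. Hence
$g(t)\ge h(t)F(t)$. For $s<t$, it follows that
\[
  g(s)\le g(t)+h(t)\big(F(s)-F(t)\big)\le\frac{g(t)}{F(t)}F(s).
\]
So $g/F$ is nondecreasing, and $F$ is log-concave with $g/F$ in the role of
$h$.

If $F(t_0)\le M$, this proves (i). Otherwise, let $t_1$ be the first point
with $F(t_1)\le M$. For $\min\{M,F\}$, take $h=0$ before $t_1$ and $h=g/F$
after $t_1$. If $F(t_1)>0$, we must also define $h(t_1)$. Take it to be zero
if $t_1$ is left-dense, and
\[
  h(t_1):=\frac{M-F(t_1)}{(t_1-\rho(t_1))F(t_1)}\le\frac{g(t_1)}{F(t_1)}
\]
otherwise, where $\rho$ is the backward jump. This $h$ is nondecreasing and
satisfies the defining identity.

For (ii), let $t$ be the first point of $[s,t_f]\cap\T$ with
$(t-s)g(t)\ge F(t)$. It exists because $F(t_f)=0$, and $t>s$ because
$F(s)>0$. Put $t':=\rho(t)$. Then
\begin{equation}\label{laststep}
  F(t')=F(t)+(t-t')g(t)\le2(t-s)g(t).
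\end{equation}
If $t'=s$, we are done. Otherwise, for $s<r<t$ we have $F(r)>0$ and
$g(r)/F(r)<1/(r-s)$. Take $r=t'$ if $t$ is left-scattered, and let
$r\uparrow t$ if it is left-dense. In both cases, monotonicity of $g/F$ and
continuity give $g\le F/(t'-s)$ on $[s,t']\cap\T$. Thus
\[
  F(r)\le F(t')+\frac1{t'-s}\int_r^{t'}F^\sigma(r')\,\Delta r',
  \qquad s\le r\le t'.
\]
Gronwall's inequality yields $F(s)\le eF(t')$. Since $2e<6$, (ii) follows
from \eqref{laststep}.
\end{proof}

The next theorem makes no assumption on the numbers $M_k$ beyond positivity.

\begin{theorem}[Quasianalyticity Chain Condition]\label{necessary}
Suppose that $f$ is flat, $|f_k|\le M_k$ for all $k\ge0$, and $f(s_0)\ne0$.
Then there are points $s_0<s_1<\cdots$ in $\T$ with
\begin{equation}\label{dc}
  6^kM_k\prod_{j=1}^k(s_j-s_{j-1})\ge|f(s_0)|,\qquad k\ge1.
\end{equation}
\end{theorem}

\begin{proof}
Fix $N$. Put $g_N:=M_N$ and, going downward, $g_k:=\min\{M_k,Jg_{k+1}\}$. By
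induction, $|f_k|\le g_k$. Constants are log-concave, so every $g_k$ is
log-concave by Lemma~\ref{logconcave}(i). Starting from $g_0(s_0)>0$, part
(ii) of the lemma gives points $s_0<s_1<\dots<s_N$ with
\[
  g_k(s_k)\le(Jg_{k+1})(s_k)\le6(s_{k+1}-s_k)g_{k+1}(s_{k+1}).
\]
Combining these inequalities with $g_k\le M_k$ proves \eqref{dc} for
$k\le N$.

Now let $N\to\infty$ along a subsequence on which each $s_j$ converges in
$\T$. The limit points satisfy \eqref{dc} for every $k$. In particular, all
of their steps are positive.
\end{proof}

\section{Equivalence}

We can now close the cycle. For a weight $a$, consider the following
properties of $\T$.
\begin{itemize}
\item[(C)] $\T$ contains an $a$-chain.
\item[(S)] Every pair $(A,B)$ that is stabilizable with weight $a$ is null
  controllable on $\T$.
\item[(K)] Every pair $(A,B)$ with $A\le0$ self-adjoint that satisfies the
  Kalman rank condition with weight $a$ is null controllable on $\T$.
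\item[(M)] No strictly increasing sequence with $\lambda_j\ge a_j$ for all
  $j$ is complete on $\T$.
\item[(Q)] There is a flat $f\not\equiv0$ with $|f_k|\le a_1\cdots a_k$ for
  all $k\ge0$.
\end{itemize}
Each property persists when $a$ is replaced by a termwise larger weight.

\subsection{General Time Scale Case}

\begin{theorem}[Equivalence up to Rescaling]\label{main}
Let $\T$ be a compact time scale, and let $a$ be a weight.
\begin{enumerate}
\item[(i)] If any one of {\rm(S), (K), (M), (Q)} holds for $a$, then {\rm(C)}
  holds for $a^{(800)}$.
\item[(ii)] If $a$ is tame and {\rm(C)} holds for $a$, then all of
  {\rm(S), (K), (M), (Q)} hold for $a^{(p)}$, where $p$ depends only on
  $D(a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b$ be any weight. By Theorem~\ref{rank}, (S) for $b$ implies (K) for
$b^{(4)}$. By Theorem~\ref{incomplete}, (K) for $b$ implies (M) for
$b^{(11)}$. By Theorem~\ref{flat} with $\lambda_j=(\frac32-2^{-j})b_j$, (M)
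for $b$ implies (Q) for $3b$. By Theorem~\ref{necessary}, (Q) for $b$ implies
(C) for $6b$. Since $18a^{(44)}\le a^{(800)}$, this proves (i).

For (ii), choose an integer $q>30D(a)^2$. Theorem~\ref{sufficient} gives (S)
for $a^{(q)}$. The implications above then give all four properties with
$p=132q$.
\end{proof}

For weights of moderate growth, the rescaling amounts to a constant factor,
and a single number describes the time scale. Define
\[
  \kappa_a(\T):=\sup\ \liminf_{k\to\infty}
  \Big(\prod_{j=1}^ka_j(s_j-s_{j-1})\Big)^{1/k}\in[0,\infty].
\]
The supremum is over all sequences $s_0<s_1<\cdots$ in $\T$, and it is zero
if there are none.

\begin{theorem}[Denjoy--Carleman Theorem on Compact Time Scales]
\label{moderate}
Let $a$ be a weight with $a_{2j}=O(a_j)$, and put $M_k:=a_1\cdots a_k$.
\begin{enumerate}
\item[(i)] The class $C\{M_k\}$ is quasianalytic on $\T$ if and only if
  $\kappa_a(\T)=0$.
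\item[(ii)] Property {\rm(S)} holds for every weight $ca$, $c>0$, if and only
  if $\kappa_a(\T)=\infty$. The same is true of {\rm(K)} and of {\rm(M)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\kappa=\kappa_a(\T)$. A $ca$-chain exists if $c\kappa>1$, and only if
$c\kappa\ge1$. The weights $ca$ are tame with the same value of $D$, and
$(ca)^{(p)}\le K_p\,ca$ with $K_p$ independent of $c$. By Theorem~\ref{main},
there is therefore a constant $K$, depending only on $a$, such that each of
(S), (K), (M), (Q) holds for $ca$ when $c\kappa>K$ and fails when
$c\kappa<1/K$. This gives (ii). It also gives (i), because $C\{M_k\}$ fails
to be quasianalytic exactly when (Q) holds for some $ca$.
\end{proof}

The following example shows that the order of the gaps matters as well as
their lengths.

\begin{example}
Let $\alpha>1$, let $\T$ be the closure of
$\{\sum_{j\le k}j^{-\alpha}:k\ge0\}$, and let $a_j=j^\beta$ with $\beta>0$.
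The steps of any increasing sequence in $\T$ are sums over disjoint sets of
gaps. So $\delta_1\cdots\delta_k$ is at most the coefficient of $\lambda^k$
in $\prod_j(1+\lambda j^{-\alpha})$. Taking $\lambda=k^\alpha$ gives
\[
  \delta_1\cdots\delta_k\le k^{-\alpha k}
  \exp\Big(k\int_0^\infty\log(1+s^{-\alpha})\,ds\Big).
\]
On the other hand, we may choose $\delta_j=j^{-\alpha}$. Thus $\kappa_a(\T)$
is zero for $\beta<\alpha$, finite and positive for $\beta=\alpha$, and
infinite for $\beta>\alpha$.

The reflected time scale $-\T$ has the same gaps, but it contains no infinite
increasing sequence. By Theorem~\ref{main}(i), all five properties fail on
$-\T$ for every weight.
\end{example}

\subsection{Ahlfors Regular Case}
Let $0<d\le1$. The time scale $\T$ is \emph{Ahlfors regular of dimension $d$}
if it carries a Borel measure $m$ such that, for some $C\ge1$,
\begin{equation}\label{regular}
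  C^{-1}r^d\le m([t-r,t+r])\le Cr^d,\qquad t\in\T,\quad0<r\le L.
\end{equation}
An interval has $d=1$, and the middle thirds Cantor set has $d=\log2/\log3$.

\begin{lemma}\label{series}
If $\T$ is Ahlfors regular of dimension $d$ and $a$ is any weight, then $\T$
contains an $a$-chain if and only if $\sum_ja_j^{-d}<\infty$.
\end{lemma}

\begin{proof}
Suppose that the series converges. Put $\varepsilon_j:=\min\{\eta,1/a_j\}$,
with $0<\eta\le L$ so small that $C\sum_j\varepsilon_j^d<m(\T)$. Let
$s_0:=t_0$, and let $s_j$ be the first point of $\T$ with
$s_j\ge s_{j-1}+\varepsilon_j$. If this process stopped, the intervals
$[s_{j-1},s_{j-1}+\varepsilon_j]$ would cover $\T$, contrary to the upper
bound in \eqref{regular}. So it continues indefinitely, and
$a_j\delta_j\ge1$ for all large $j$.

Conversely, let $(s_j)$ be an $a$-chain. For $n=2^i$, $i\ge0$, put
$m_i:=m([s_n,s_{2n}])+1/n$. Then $\sum_im_i<\infty$. Suppose that $r+1$ of
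the steps $\delta_{n+1},\dots,\delta_{2n}$ have length at least $\delta$,
where $r\ge1$. The intervals of radius $\delta/3$ about the right endpoints
of the first $r$ of them are disjoint and lie in $[s_n,s_{2n}]$. Hence
$\delta^d\le3Cm_i/r$. The largest step satisfies
$\delta^d\le L^d\le L^dnm_i$. Therefore
\[
  \prod_{j=n+1}^{2n}\delta_j^d\le L^dnm_i\frac{(3Cm_i)^{n-1}}{(n-1)!}
  \le\Big(\frac{Km_i}n\Big)^n,
\]
with $K$ independent of $i$.

Put $\eta_1:=\delta_1^d$ and $\eta_j:=Km_i/n$ for $n<j\le2n$. This sequence
is summable. Let $G_k$ be the geometric mean of its $k$ largest terms. Then
$G_k$ is nonincreasing, and Carleman's inequality gives
$\sum_kG_k\le e\sum_j\eta_j<\infty$. When $k$ is a power of two,
\eqref{chain} yields
\[
  a_k^{-d}\le(a_1\cdots a_k)^{-d/k}\le K'(\delta_1\cdots\delta_k)^{d/k}
  \le K'G_k
\]
for a constant $K'$. Cauchy's condensation test, applied to both sequences,
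shows that $\sum_ka_k^{-d}<\infty$.
\end{proof}

Convergence of this series is unaffected by rescaling the weight. We
therefore obtain an exact result with no tameness hypothesis.

\begin{theorem}[Exact Equivalence on Regular Time Scales]\label{ahlfors}
Let $\T$ be Ahlfors regular of dimension $d$, and let $a$ be any weight. Each
of {\rm(C), (S), (K), (M), (Q)} holds for $a$ if and only if
\begin{equation}\label{dini}
  \sum_{j\ge1}a_j^{-d}
  =d^2\int_0^\infty\frac{\omega_a(\lambda)}{\lambda^{1+d}}\,d\lambda<\infty.
\end{equation}
The class $C\{a_1\cdots a_k\}$ is quasianalytic on $\T$ if and only if
$\sum_ja_j^{-d}=\infty$. A strictly increasing positive sequence
$\lambda_j\to\infty$ is complete on $\T$ if and only if
$\sum_j\lambda_j^{-d}=\infty$.
\end{theorem}

\begin{proof}
The identity in \eqref{dini} follows by termwise integration. If one of the
five properties holds, then $\T$ contains an $a^{(800)}$-chain by
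Theorem~\ref{main}(i). Lemma~\ref{series} and the monotonicity of $a$ now
give \eqref{dini}.

Conversely, assume \eqref{dini}, and put
$b_k:=\min_{j\le k}a_j(k/j)^{2/d}$. This sequence is nondecreasing, and it
satisfies $b\le a$ and $b_{pk}\le p^{2/d}b_k$ for all integers $p\ge1$. Since
$j^2a_j^{-d}\le2\sum_{i\le j}ia_i^{-d}$, we also have
\[
  \sum_kb_k^{-d}\le\sum_k\frac2{k^2}\sum_{i\le k}ia_i^{-d}
  \le4\sum_ia_i^{-d}<\infty.
\]
Thus $b$ is a tame weight. Let $p$ be the integer that
Theorem~\ref{main}(ii) assigns to $D(b)$, and put $c:=p^{-1-2/d}$. By
Lemma~\ref{series}, $\T$ contains a $cb$-chain. Since $D(cb)=D(b)$, all five
properties hold for $(cb)^{(p)}$. They hold for $a$ as well, because
$(cb)^{(p)}\le b\le a$.

The statement on quasianalyticity follows by applying the result for (Q) to
the multiples of $a$. If $\sum_j\lambda_j^{-d}<\infty$, then (M) with
$a_j=\lambda_j$ shows that $(\lambda_j)$ is incomplete. If $(\lambda_j)$ is
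incomplete, then Theorem~\ref{flat} gives (Q) for the weight $(2\lambda_j)$,
and so the series converges.
\end{proof}

For an interval, the last two statements are the theorems of
Denjoy--Carleman and M\"untz. The statement about (S) also has content there.
It says that stabilization with overshoot $e^{\omega_a(\lambda)}$ forces null
controllability of all systems precisely when
$\int^\infty\omega_a(\lambda)\lambda^{-2}\,d\lambda<\infty$.

\begin{example}
Let $\Omega$ be a bounded smooth connected domain, let $\mathcal L$ be the
positive Dirichlet Laplacian on it, and let $B$ be multiplication by the
indicator function of a nonempty open subset. Take
$A=-\phi(\sqrt{\mathcal L})$, where $\phi$ is an increasing homeomorphism of
$[0,\infty)$. The spectral inequality \cite{LR,LZ} states that
$\|\psi\|\le Ce^{C\xi}\|B^*\psi\|$ for every linear combination $\psi$ of
eigenfunctions of $\mathcal L$ with eigenvalues at most $\xi^2$.

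For $a_j=\phi(j/K)/e$, we have
$\omega_a(\lambda)\ge\lfloor K\phi^{-1}(\lambda)\rfloor$. So \eqref{kalman}
holds with $n=0$ when $K>C$. By Theorem~\ref{ahlfors}, the system is null
controllable on every Ahlfors regular time scale of dimension $d$, provided
that $\sum_j\phi(j)^{-d}<\infty$. This includes the borderline symbols
$\phi(\xi)=(\xi\log^s(e+\xi))^{1/d}$ with $s>1$.
\end{example}

Our last example requires neither self-adjointness nor smoothing.

\begin{example}
Let $\beta>0$. Suppose that, in continuous time, each $y_0$ can be steered to
zero in any time $\varepsilon\le1$ by a control of norm at most
$\exp(C\varepsilon^{-\beta})\|y_0\|$. Choosing
$\varepsilon=\lambda^{-1/(1+\beta)}$ shows that $(A,B)$ is stabilizable with
weight $cj^{1+1/\beta}$ for some $c>0$.

Let $\T$ have Hausdorff dimension greater than $\beta/(1+\beta)$. By
Frostman's lemma, $\T$ carries a nonzero measure that satisfies the upper
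bound in \eqref{regular} for some $d>\beta/(1+\beta)$. The first half of the
proof of Lemma~\ref{series} uses only that bound. Hence $\kappa_a(\T)=\infty$
for $a_j=j^{1+1/\beta}$, and the system is null controllable on $\T$ by
Theorem~\ref{moderate}. For instance, the Schr\"odinger equation on a closed
manifold has such a cost with $\beta=1$ when the control region satisfies the
geometric control condition \cite{Mi}. Its version \eqref{system} is
therefore null controllable on the middle thirds Cantor set.
\end{example}

\end{document}
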